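# The Price of Learner-Agnostic Prefiltering for Huber Estimators in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learner-agnostic robust prefiltering (LARP) asks a data provider to release one subset of a contaminated sample on which every learner in a given set is accurate. We determine how well this can be done for estimating the mean of a $d$-dimensional Gaussian with identity covariance. Each learner applies Huber's estimator, with a fixed positive threshold, coordinatewise in its own orthonormal basis. For a small contamination rate $\epsilon$ and sample size $Cd\le n\le \mathrm{poly}(d)$, the optimal squared error is $\Theta(\epsilon^2+d/n)$ for one learner and $\Theta(\epsilon^2+d^2/n)$ for all learners simultaneously. The lower bound $d^2/n$ holds for every subset of a clean sample. We also prove a computational barrier. Assuming the hardness of continuous LWE, for $\epsilon\ge d^{-1/4}$, polynomial $n\ge d$ and any fixed $\eta>0$, every polynomial-time procedure leaves some learner with squared error at least $\epsilon^2d^{1-\eta}$. For small $\epsilon$ and $n\ge d^3$, this is within a factor $O(d^\eta)$ of the guarantee obtained by not filtering at all.

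## 1 Introduction

A public dataset is usually cleaned once and then used by many people, each with a method of their own. Minchev, Dimitrov and Konstantinov (2026) formalized the provider's task as LARP: delete points so as to minimize the largest risk in a specified set of learners. They argued that serving many learners should cost more than serving one, and they measured this *price of LARP* experimentally. They left the design of optimal procedures open.

Their main theoretical example, scalar mean estimation with Huber estimators, does not establish such a price. Their upper bound (Theorem 4.4) contains the square of the largest Huber threshold. This term can be removed, because if the provider retains only a sample median, every learner returns that point. Their lower bound (Proposition 4.1) uses a learner that fails under every prefiltering even when it is the only learner.

We show that the same estimators have a large and unavoidable price in high dimensions. Our learners share one Huber threshold and differ only in their coordinate axes. By rotational symmetry they are equally accurate and equally robust, so any loss comes from having to share a dataset.

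**Contributions.** We work with identity-covariance Gaussian data, a fixed threshold $\delta>0$, a contamination rate $\epsilon$ below a small constant, and large $d$.

First, for $Cd\le n\le\mathrm{poly}(d)$, we show that the optimal learner-agnostic risk for the hardest set of at most $k$ bases has order
$$\epsilon^2+\frac{d+\min\{\log k,d^2\}}{n}$$
(Corollary 5.1). Protecting all bases therefore multiplies the sampling term by $d$. The lower bound allows the provider to know the mean, to use unlimited computation, and to delete any number of points.

Second, we show that more data does not remove the price for an efficient provider. For polynomial $n\ge d^3$ and $\epsilon\ge d^{-1/4}$, the following bounds hold with high probability (Proposition 5.2 and Theorem 5.4).

| Prefiltering | Squared error |
|---|---|
| One learner, polynomial time | $O(\epsilon^2\log(1/\epsilon))$ |
| All learners, unlimited time | $O(\epsilon^2)$ |
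| All learners, polynomial time | at least $\epsilon^2d^{1-\eta}$ for every fixed $\eta>0$, assuming continuous LWE is hard |
| All learners, no filtering | $O(\epsilon^2d)$ |

## 2 Related work

**Robust statistics and learning.** Coordinatewise robust estimators can incur error of order $\epsilon\sqrt d$. Diakonikolas et al. (2016) and Lai et al. (2016) gave efficient estimators that avoid the factor $\sqrt d$. Novikov et al. (2023) combined filtering with the coordinatewise Huber loss in a known basis, and our efficient learner-specific benchmark is in the same spirit. Theorem 5.4 shows that almost all of the factor returns when an efficient filter does not know the basis.

**Data selection.** Hanneke et al. (2025) and Barak-Pelleg and Berend (2026) study how well a fixed learner can perform on a selected subset. Inane et al. (2026) construct problems in which a good subset exists but cannot be identified. In our Theorem 4.1, each learner has a good subset, but no subset is good for all of them.

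**Hidden directions.** Bickel et al. (2018) study non-Gaussian projections of a full Gaussian sample. We need biased projections of every subset, in many orthogonal directions at once. We use the moment-matching hidden-direction distributions of Diakonikolas, Kane and Stewart (2017). We pass to finite learner sets by random sampling, as in Wyner's (1975) soft covering argument.

**Undetectable attacks.** Koh et al. (2022) demonstrate poisoning attacks that survive particular filters. Goldwasser et al. (2022) use the continuous LWE problem of Bruna et al. (2021) to hide backdoors in trained models. We use that problem to hide contamination. Undetectability alone does not suffice here, since a filter might cancel a bias without locating the corrupted points. Lemma 5.5 rules this out.

## 3 Framework

**Learning setup.** A clean sample $X=(x_1,\dots,x_n)$ is drawn independently from $\mathcal N(\theta,I_d)$. An adversary inspects it and replaces at most $\epsilon n$ points, producing $S$. A prefiltering procedure $F$, possibly randomized, returns a nonempty subsample $T=F(S)$. We identify subsamples with their index sets and write $\operatorname{avg}_T$ for the average over $T$.

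**Learner sets.** Fix $\delta>0$, and let $\psi(z)=\max\{-\delta,\min\{z,\delta\}\}$ be the derivative of Huber's (1964) loss. We apply $\psi$ to vectors coordinatewise. For an orthogonal matrix $U\in\mathbb O(d)$ with columns $u_1,\dots,u_d$, define
$$l_U(T)=\sum_{j=1}^d s_ju_j,\qquad\text{where}\quad \sum_{y\in T}\psi(u_j\cdot y-s_j)=0 .$$
Our results hold for any choice among multiple solutions. The risk of this learner is $R_U(T)=\|l_U(T)-\theta\|^2$. For a nonempty set $\mathcal U\subseteq\mathbb O(d)$, the learner-agnostic risk is
$$R_{agn}(F)=\sup_{U\in\mathcal U}R_U(F(S)).$$
The procedure may depend on $\mathcal U$, $\epsilon$ and $\delta$.

**From scores to risks.** The learners are translation equivariant, so we take $\theta=0$ in all proofs. Since $\psi$ is 1-Lipschitz, $|s_j|\ge|\operatorname{avg}_T\psi(u_j\cdot y)|$. For any $r\le d$, Cauchy–Schwarz then gives
$$R_U(T)\ \ge\ \|\operatorname{avg}_T\psi(U^\top y)\|^2\ \ge\ r\,(\operatorname{avg}_T h_U)^2,\qquad h_U(y):=\frac1r\sum_{j\le r}\psi(u_j\cdot y). \tag{1}$$

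Constants $c,C>0$ may change from line to line. They depend only on $\delta$ and, where it appears, the exponent $K$. Asymptotic statements refer to $d\to\infty$.

## 4 Analysis of the learner-agnostic risk

### 4.1 Hardness of protecting many bases

**Theorem 4.1.** *Fix $\delta>0$ and an integer $K\ge1$. Let $d\le n\le d^K$, and let $k\ge e^d$ be an integer. There is a set $\mathcal U$ of at most $k$ bases such that, with probability $1-o(1)$ over a clean sample, every nonempty subsample $T$ satisfies*
$$\max_{U\in\mathcal U}R_U(T)\ge c\,\frac{\min\{\log k,d^2\}}{n}.$$

We will construct a data-dependent probability distribution on bases under which the mean of $h_U(x_i)$ is positive for *every* sample point. Deleting points cannot remove a bias that all points share.

Set $D=8K+6$ and let $Z\sim\mathcal N(0,1)$. Choose an odd, continuous, compactly supported function $g:\mathbb R\to[-1,1]$ such that
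$$\mathbb E[g(Z)Z^j]=0\quad(0\le j<D),\qquad \beta:=\mathbb E[g(Z)\psi(Z)]>0 .$$
Such a function exists. The conditions for even $j$ are automatic. Since $\psi$ is not a polynomial, $\psi$ and the odd monomials define linearly independent functionals on the odd, continuous, compactly supported functions. We can therefore prescribe their values and rescale.

Let $r=\lfloor d/2\rfloor$. For $a\in(0,1]$ and $J\subseteq[n]$, define
$$L_u=\prod_{i\in J}\bigl(1+a\,g(u\cdot x_i)\bigr),\qquad L_U=\prod_{j\le r}L_{u_j},\qquad b(x)=a\,\mathbb E_u[(g\psi)(u\cdot x)],$$
where the last expectation is over a uniform unit vector. For each $U$, the function $L_U$ is a probability density with respect to the law of the clean sample. Also $|b|\le a\delta$.

With probability $1-o(1)$, all sample points satisfy $|\|x_i\|/\sqrt d-1|\le d^{-1/4}$. For such points the law of $u\cdot x_i$ converges to $\mathcal N(0,1)$, uniformly in the point. As $g\psi$ is bounded and continuous,
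$$\mathbb P\bigl(\min_i b(x_i)\ge a\beta/2\bigr)=1-o(1). \tag{2}$$

**Lemma 4.2.** *Suppose that $|J|a^2\le d/16$, and let $U$ be Haar distributed. Then $\mathbb E_X|\mathbb E_UL_U-1|\le Cd^{-2K}$, and for each $i\in[n]$,*
$$\mathbb E_X\bigl|\mathbb E_U[L_Uh_U(x_i)]-\mathbf 1_{i\in J}\,b(x_i)\bigr|\le Cd^{-2K}.$$

*Proof.* We first treat one direction. Let $u,u'$ be independent uniform unit vectors in a fixed subspace of dimension $p\ge d/2$, and put $\rho=u\cdot u'$. The Hermite expansion of $g$ starts at degree $D$ or higher. Hence $\kappa(\rho):=\mathbb E_x[g(u\cdot x)g(u'\cdot x)]$ satisfies $|\kappa(\rho)|\le|\rho|^D$.

Put $\lambda=d/16\le p/8$. For any function $\phi(u)$ with $|\phi|\le1$, expanding the square gives
$$\begin{aligned}
\mathbb E_X\bigl(\mathbb E_u[(L_u-1)\phi(u)]\bigr)^2
&=\mathbb E\Bigl[\phi(u)\phi(u')\bigl((1+a^2\kappa(\rho))^{|J|}-1\bigr)\Bigr]\\
&\le\lambda\,\mathbb E\bigl[|\rho|^De^{\lambda\rho^2}\bigr]
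\le\lambda\,(\mathbb E\rho^{2D})^{1/2}(\mathbb Ee^{2\lambda\rho^2})^{1/2}.
\end{aligned}$$
The even moments of $\rho$ are at most those of $\mathcal N(0,1/p)$. Thus $\mathbb E\rho^{2D}\le Cd^{-D}$ and $\mathbb Ee^{2\lambda\rho^2}\le\sqrt2$. We obtain
$$\mathbb E_X\bigl|\mathbb E_u[(L_u-1)\phi(u)]\bigr|\le\zeta:=Cd^{1/2-D/4}=Cd^{-2K-1}. \tag{3}$$

We now remove the directions one at a time. For $1\le\ell\le r$, let
$$B^{(\ell)}=\mathbb E_U\Bigl[\psi(u_1\cdot x_i)\prod_{j\le\ell}L_{u_j}\Bigr].$$
By exchangeability of the columns, $B^{(r)}=\mathbb E_U[L_Uh_U(x_i)]$.

For $\ell\ge2$, condition on $u_1,\dots,u_{\ell-1}$. Then $u_\ell$ is uniform on the unit sphere of their orthogonal complement $V$, which has dimension at least $d/2$. The factor $\psi(u_1\cdot x_i)\prod_{j<\ell}L_{u_j}$ depends only on the projection of the sample onto $V^\perp$, and its expected absolute value is at most $\delta$. The factor $\mathbb E_{u_\ell}L_{u_\ell}-1$ depends only on the projection onto $V$. The two projections are independent, so (3) yields
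$$\mathbb E_X|B^{(\ell)}-B^{(\ell-1)}|\le\delta\zeta .$$

For $B^{(1)}$, condition on $x_i$ and apply (3) to the index set $J\setminus\{i\}$ and the function
$$\phi(u)=\psi(u\cdot x_i)\bigl(1+\mathbf 1_{i\in J}\,a\,g(u\cdot x_i)\bigr).$$
This function is bounded by $2\delta$. Its mean is $\mathbf 1_{i\in J}b(x_i)$ because $\psi$ is odd. Hence $\mathbb E_X|B^{(1)}-\mathbf 1_{i\in J}b(x_i)|\le2\delta\zeta$.

Summing the errors proves the second claim. The same argument without the factor $\psi$ gives $\mathbb E_X|\mathbb E_UL_U-1|\le r\zeta$. ∎

*Proof of Theorem 4.1.* Put $m=\min\{\log k,d^2\}$, $J=[n]$ and $a^2=m/(16nd)$. Since $d\le m\le d^2$, Lemma 4.2 applies and $a\ge d^{-K/2}/4$. Draw independent Haar bases $U_1,\dots,U_k$, and let
$$\hat A=\frac1k\sum_{\ell\le k}L_{U_\ell},\qquad \hat B_i=\frac1k\sum_{\ell\le k}L_{U_\ell}h_{U_\ell}(x_i).$$
For each $U$ we have $\mathbb E_XL_U^2\le(1+a^2)^{nr}\le e^{m/32}\le k^{1/32}$. A variance calculation conditional on $X$ gives
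$$\mathbb E|\hat A-\mathbb E_UL_U|\le k^{1/64-1/2}\le e^{-d/4},\qquad \mathbb E\bigl|\hat B_i-\mathbb E_U[L_Uh_U(x_i)]\bigr|\le\delta e^{-d/4}.$$
By Lemma 4.2, we can therefore fix the bases so that
$$\mathbb E_X\Bigl[|\hat A-1|+\sum_i|\hat B_i-b(x_i)|\Bigr]\le Cd^{-K}=o(a).$$
By Markov's inequality and (2), with probability $1-o(1)$ we have $\hat A\le2$ and $\hat B_i\ge a\beta/4$ for all $i$. On this event, every nonempty $T$ satisfies
$$\frac1k\sum_{\ell\le k}L_{U_\ell}\operatorname{avg}_Th_{U_\ell}=\frac1{|T|}\sum_{i\in T}\hat B_i\ge\frac{a\beta}4 .$$
The weights $L_{U_\ell}/k$ are nonnegative and sum to at most 2. So $\operatorname{avg}_Th_{U_\ell}\ge a\beta/8$ for some $\ell$. By (1), that learner has risk at least $ra^2\beta^2/64\ge cm/n$. ∎

In Theorem 4.1 the worst learner depends on the sample, as the definition of $R_{agn}$ permits. With contamination, a learner fixed in advance can also be harmed.

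**Proposition 4.3.** *Fix $\delta$ and $K$. Let $d$ be large and $d\le\epsilon n\le n\le d^K$. For every procedure $F$ there are a basis $U$ and an adversary such that*
$$\mathbb E\min\{R_U(F(S)),\delta^2d\}\ge c\,\epsilon d^2/n .$$

*Proof.* Let $N=\lfloor\epsilon n\rfloor$ and $a^2=d/(16N)$. Draw a Haar basis $U$ and a uniform set $J$ of size $N$. The adversary resamples the points in $J$ so that $S$ has density $L_U$. Let $w_i(X)$ be the expectation of $\mathbf 1_{i\in T}/|T|$ when $F$ receives $X$, so that $\sum_iw_i=1$. Lemma 4.2 and (2) give
$$\mathbb E\operatorname{avg}_Th_U=\mathbb E_X\sum_iw_i(X)\,\mathbb E_{J,U}[L_Uh_U(x_i)]\ge\frac Nn\cdot\frac{a\beta}3-Cd^{-K}\ge c\,\frac{\sqrt{Nd}}n .$$
The last step uses $\sqrt{Nd}/n\ge d^{1-K}$. The quantity $r(\operatorname{avg}_Th_U)^2$ is at most both $R_U(T)$ and $\delta^2d$. Jensen's inequality proves the claim on average over $U$, and hence for some $U$. ∎

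### 4.2 An optimal prefiltering procedure

For a learner set $\mathcal U$ and a failure probability $\delta_0\in(0,1)$, define
$$\omega^2=\frac{d+\min\{\log|\mathcal U|,d^2\}+\log(1/\delta_0)}n .$$
Let $q=\mathbb P(|Z|<\delta/2)$ and $\epsilon_0=q/30$. Call $T\subseteq S$ *large* if $|T|\ge(1-3\epsilon_0)n$. Our procedure computes a robust pilot estimate $t$, specified in the proof. It returns a large $T$ minimizing
$$M(T,t):=\sup_{U\in\mathcal U}\Bigl\|\frac1n\sum_{y\in T}\psi\bigl(U^\top(y-t)\bigr)\Bigr\| .$$

**Theorem 4.4.** *Let $\epsilon\le\epsilon_0$ and $n\ge C(d+\log(1/\delta_0))$. With probability at least $1-\delta_0$, this procedure has $R_{agn}\le C(\epsilon^2+\omega^2)$. On the same event, releasing all of $S$ gives $R_{agn}\le C(\epsilon^2d+\omega^2)$.*

*Proof.* **Step 1: the pilot estimate.** By the VC inequality, with probability $1-\delta_0/2$ the clean empirical distribution and $\mathcal N(0,I_d)$ differ on every halfspace by at most $\nu=C_1\sqrt{(d+\log(1/\delta_0))/n}$. Here $C_1$ is an absolute constant, and our assumption on $n$ ensures $\nu\le\epsilon_0$.

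We use the standard minimum-distance construction. Let $t$ be any point for which $\mathcal N(t,I_d)$ and the empirical distribution of $S$ differ on every halfspace by at most $\epsilon+\nu$. If there is none, choose $t$ arbitrarily. On the VC event the true mean qualifies. Testing the halfspace $\{x:t\cdot x\ge0\}$ then gives $\Phi(\|t\|)-1/2\le2(\epsilon+\nu)\le1/4$, where $\Phi$ is the normal distribution function. Thus $\|t\|\le C(\epsilon+\omega)$.

**Step 2: small scores imply small risks.** Fix a large $T$ and a unit vector $u$. The function $\Psi(s)=n^{-1}\sum_{y\in T}\psi(u\cdot y-s)$ is nonincreasing. At least $(q-2\nu-4\epsilon_0)n\ge qn/2$ points of $T$ satisfy $|u\cdot y|<\delta/2$. So $\Psi$ decreases at rate at least $q/2$ on $[-\delta/2,\delta/2]$.

Writing $\psi(z)=-\delta+\int_{-\delta}^\delta\mathbf 1_{z>s}\,ds$ shows that
$$|\Psi(0)|\le2\delta\nu+\delta(2\epsilon+3\epsilon_0)\le7\delta\epsilon_0<q\delta/4 .$$
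Every zero of $\Psi$ therefore has absolute value at most $2|\Psi(0)|/q$. Applying this to each coordinate gives
$$\sup_{U\in\mathcal U}\|l_U(T)\|\le(2/q)\,M(T,0)\qquad\text{for every large }T. \tag{4}$$

**Step 3: uniform bounds for the clean sample.** Let $\mathcal G$ be the convex hull of the functions $x\mapsto v\cdot\psi(U^\top x)$, with $U\in\mathcal U$ and $\|v\|\le1$. Its members are odd, 1-Lipschitz and bounded by $\delta\sqrt d$. Let $\sigma_i$ be independent uniform signs. We claim that, with probability $1-\delta_0/2$,
$$\mathbb E_\sigma\sup_{f\in\mathcal G}\sum_i\sigma_if(x_i)\le C\omega n, \tag{5}$$
$$\sup_{f\in\mathcal G,\ 0\le\tau\le\delta\sqrt d}\Bigl|\sum_i\bigl[(f(x_i)-\tau)_+-(-f(x_i)-\tau)_+\bigr]\Bigr|\le C\omega n. \tag{6}$$

The supremum in (5) equals $\sup_U\|\sum_i\sigma_i\psi(U^\top x_i)\|$. This is at most $\sqrt d\sup_{\|u\|=1}|\sum_i\sigma_i\psi(u\cdot x_i)|$, so the contraction inequality bounds its expectation by $2d\sqrt n$.

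For a fixed $U$, the norm is a $\sqrt n$-Lipschitz function of the Gaussian vectors $\sigma_ix_i$, with mean at most $\sqrt{dn}$. For finite $\mathcal U$, the expected supremum is thus also at most $\sqrt{dn}+\sqrt{2n\log|\mathcal U|}$. This proves (5) in expectation.

The summands in (6) are odd functions of $x_i$, so inserting the signs $\sigma_i$ does not change the law of the supremum. Contraction applied to the class $\{f-\tau\}$ bounds its expectation by $C(\omega n+\delta\sqrt{dn})\le C\omega n$. Both left sides are $\sqrt n$-Lipschitz functions of $X$, so Gaussian concentration proves the claim.

Taking $\tau=0$ in (6) gives $|\sum_if(x_i)|\le C\omega n$ for all $f\in\mathcal G$. Hence $M(S,0)\le C\omega+2\delta\epsilon\sqrt d$, and (4) proves the statement about releasing $S$.

**Step 4: a balanced subset exists.** Let $N=\lfloor\epsilon n\rfloor$, and define
$$\operatorname{top}(f):=\max_{|E|\le N}\sum_{i\in E}f(x_i)=\min_{0\le\tau\le\delta\sqrt d}\Bigl[N\tau+\sum_i(f(x_i)-\tau)_+\Bigr].$$
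By (6), $|\operatorname{top}(f)-\operatorname{top}(-f)|\le C\omega n$. Let $J$ be the set of replaced indices. If $E$ attains $\operatorname{top}(f)$, then
$$\sum_{i\notin E\cup J}f(x_i)\le\sum_if(x_i)-\operatorname{top}(f)+\operatorname{top}(-f)\le C\omega n .$$
The indicator of the complement of $E\cup J$ lies in the compact convex set
$$W=\Bigl\{w\in[0,1]^n:\ w_i=0\text{ for }i\in J,\ \sum_iw_i\ge(1-2\epsilon)n\Bigr\}.$$
Since $\mathcal G$ is convex, the minimax theorem provides a single $w\in W$ with
$$\sup_{f\in\mathcal G}\sum_iw_if(x_i)\le C\omega n. \tag{7}$$

Let $\xi_i$ be independent Bernoulli variables with means $w_i$. Symmetrization, contraction and (5) give $\mathbb E_\xi\sup_f\sum_i(\xi_i-w_i)f(x_i)\le C\omega n$. This supremum is nonnegative, so it is at most $2C\omega n$ with probability at least $1/2$. Also $\sum_i\xi_i\ge\sum_iw_i-\sqrt n$ with probability at least $3/4$. We may assume $n\ge\epsilon_0^{-2}$. There is therefore a large $T^*\subseteq S$ with $M(T^*,0)\le C\omega$.

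Finally, $M(T,\cdot)$ is 1-Lipschitz, so the selected subset satisfies
$$M(T,0)\le M(T^*,0)+2\|t\|\le C(\epsilon+\omega).$$
The result follows from (4). ∎

## 5 The price of sharing one prefiltering

### 5.1 Statistical price

Let $R^*(\mathcal U)$ be the infimum of the bounds on $R_{agn}$ that some procedure guarantees with probability at least $0.9$, for every mean and every adversary. We measure the price by comparing $R^*(\mathcal U)$ with the learner-specific value $R^*(\{U\})$. This uses the worst-case objective of Minchev et al., whereas their experiments report an average utility loss.

**Corollary 5.1.** *Fix $\delta$ and $K$. For large $d$, $\epsilon\le\epsilon_0$ and $Cd\le n\le d^K$,*
$$R^*(\{U\})\asymp\epsilon^2+\frac dn,\qquad R^*(\mathbb O(d))\asymp\epsilon^2+\frac{d^2}n .$$
*Moreover, for every $k\ge1$,*
$$\sup_{|\mathcal U|\le k}R^*(\mathcal U)\asymp\epsilon^2+\frac{d+\min\{\log k,d^2\}}n .$$

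*Proof.* Theorem 4.4 gives the upper bounds.

A procedure followed by a learner is an estimator, so the classical Gaussian lower bound $cd/n$ applies. The standard two-point argument gives $c\epsilon^2$. Indeed, $\mathcal N(0,I_d)$ and $\mathcal N(\epsilon e_1/10,I_d)$ have total variation distance at most $\epsilon/25$. By Markov's inequality, the adversary can turn a sample from one into a sample from the other with probability at least $24/25$.

When $\log k<d$, these two bounds suffice. Otherwise Theorem 4.1 supplies the remaining term, because the adversary may leave the sample unchanged. For $\mathbb O(d)$, take $k=\lceil e^{d^2}\rceil$. ∎

When $\epsilon^2\le d/n$, protecting all bases increases the optimal risk by a factor of order $d$. This price is specific to deletion. A provider allowed to publish the single synthetic point $t$ from Step 1 would give every learner risk $O(\epsilon^2+d/n)$.

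### 5.2 Computational price

We begin with three benchmarks, in a regime where the statistical price has disappeared.

**Proposition 5.2.** *Let $n\ge d^3$ and $d^{-1/4}\le\epsilon\le\epsilon_0$. Each of the following guarantees holds with probability $1-o(1)$.*

1. *Some procedure has $R_{agn}=O(\epsilon^2)$ over all bases.*
2. *Releasing $S$ has $R_{agn}=O(\epsilon^2d)$ over all bases.*
3. *Given $U$, a polynomial-time procedure achieves $R_U=O(\epsilon^2\log(1/\epsilon))$.*

*Proof.* Take $\delta_0=1/d$, so that $\omega=O(\epsilon)$. The first two claims follow from Theorem 4.4.

For the third, we use the polynomial-time estimator of Diakonikolas et al. (2017). Given at least $(d/\epsilon^2)\operatorname{polylog}(d/(\epsilon\delta_0))$ samples in our contamination model, it returns $t$ with $\|t-\theta\|=O(\epsilon\sqrt{\log(1/\epsilon)})$ with probability $1-\delta_0$.

Write $S=(y_i)$. Minimize $\|n^{-1}\sum_iw_i\psi(U^\top(y_i-t))\|$, to accuracy $\epsilon$, over $w\in[0,1]^n$ with $\sum_iw_i\ge(1-2\epsilon_0)n$. This is a convex program, and by (7) its value is at most $C\omega+\|t\|$.

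Retain each $y_i$ independently with probability $w_i$. The mean squared rounding error of the score vector is at most $\delta^2d/n=o(\epsilon^2)$, and the output is large with probability $1-o(1)$. Now apply (4). ∎

For the lower bound, let $\Gamma=\Gamma(p)$ be the least number that is at least $6\sqrt p$ and satisfies $\sin(\Gamma\delta)=1$. A continuous LWE sample with unit secret $u\in\mathbb R^p$ is a pair
$$(x,\ \Gamma\,u\cdot x+e \bmod 2\pi),$$
where $x\sim\mathcal N(0,I_p)$ and $e\sim\mathcal N(0,1)$ are independent. In a null sample, the second entry is uniform and independent of $x$. *Negligible* means smaller than every inverse polynomial. Algorithms read real numbers to polynomially many bits, and we absorb the exponentially small rounding errors into negligible terms.

**Assumption 5.3.** *For a uniformly random secret, polynomial-size circuits have negligible advantage in distinguishing polynomially many continuous LWE samples from null samples.*

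In the normalization of Bruna et al. (2021), this problem has frequency $\Gamma/\sqrt{2\pi}\ge2\sqrt p$ and noise parameter $1/\sqrt{2\pi}$. Their Corollary 3.2 gives a polynomial-time quantum reduction to it from the worst-case lattice problems GapSVP and SIVP with approximation factor $\tilde O(p)$.

**Theorem 5.4.** *Suppose that Assumption 5.3 holds, and fix $\delta>0$, $K\ge1$ and $\eta\in(0,1/2]$. Let $d\le n\le d^K$ and $d^{-1/4}\le\epsilon\le1/2$. For every randomized polynomial-time procedure $F$ there are, for each $d$, a basis $U$ and an adversary such that*
$$R_U(F(S))\ge\epsilon^2d^{1-\eta}$$
*with probability $1-o(1)$. The basis is fixed before the sample is drawn, and the adversary does not inspect the sample. The bound holds even if $F$ knows that $\theta=0$.*

Let $P_u$ have density $1+e^{-1/2}\sin(\Gamma u\cdot x)$ with respect to $\mathcal N(0,I_p)$. Given a pair $(x,z)$, output $x$ with probability $(1+\sin z)/2$, and output $-x$ otherwise. This turns continuous LWE samples into samples from $P_u$, and null samples into Gaussian samples. Thus polynomially many samples from $P_u$ are computationally indistinguishable from Gaussian samples. The construction also shows that $\|x\|^2$ is $\chi^2_p$ distributed under $P_u$.

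Define
$$\tilde b(x)=e^{-1/2}\,\mathbb E_u[\psi(u\cdot x)\sin(\Gamma u\cdot x)].$$
The next lemma says that efficient selection cannot change the expected score of a point.

**Lemma 5.5.** *Let $n\le\mathrm{poly}(p)$, $J\subseteq[n]$ and $i\in[n]$. Draw a uniform unit vector $u$. Given $u$, draw $y_1,\dots,y_n$ independently, from $P_u$ at indices in $J$ and from $\mathcal N(0,I_p)$ elsewhere. Under Assumption 5.3, for every polynomial-size randomized circuit $w$ with values in $[-1,1]$,*
$$\mathbb E\Bigl[w(y_1,\dots,y_n)\bigl(\psi(u\cdot y_i)-\mathbf 1_{i\in J}\tilde b(y_i)\bigr)\Bigr]$$
*is negligible. The bound is uniform over $i$, $J$ and circuits of a given polynomial size.*

*Proof.* Let $H(u,x)=\mathbb E[w\mid u,\ y_i=x]$. Let $H_0(x)$ be the corresponding mean when all the other inputs are Gaussian. Throughout this proof, $x$ is Gaussian and independent of $u$.

Consider the following test. Draw $x$ and evaluate $w$ four times, always with $x$ in position $i$ and with fresh inputs and coins otherwise. The evaluations $w^{(1)},w^{(2)}$ use challenge samples at the indices in $J\setminus\{i\}$ and Gaussian samples elsewhere. The evaluations $w^{(3)},w^{(4)}$ use only Gaussian samples.

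The statistic $(w^{(1)}-w^{(3)})(w^{(2)}-w^{(4)})$ lies in $[-4,4]$, so an affine function of it can serve as an acceptance probability. Its mean is zero for Gaussian challenges, and it is $\mathbb E(H(u,x)-H_0(x))^2$ for challenges from $P_u$. The latter quantity is therefore negligible.

Put $a_i=e^{-1/2}\mathbf 1_{i\in J}$. The expectation in the lemma equals
$$\mathbb E_{u,x}\Bigl[H(u,x)\bigl(1+a_i\sin(\Gamma u\cdot x)\bigr)\bigl(\psi(u\cdot x)-\mathbf 1_{i\in J}\tilde b(x)\bigr)\Bigr].$$
By Cauchy–Schwarz, replacing $H$ with $H_0$ changes it negligibly. After the replacement, the expectation over $u$ is zero for every $x$, by oddness and the definition of $\tilde b$.

Uniformity follows by choosing the worst circuit and indices for each $p$. ∎

**Lemma 5.6.** *For large $p$ and $p/2\le\|x\|^2\le2p$, we have $\tilde b(x)\ge c/p$.*

The bias comes from the corners of $\psi$ at $\pm\delta$. The calculation is in Appendix A.

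*Proof of Theorem 5.4.* **Construction.** Let $p=\lfloor d^{\eta/4}\rfloor$ and $r=\lfloor d/(2p)\rfloor$. Polynomial and negligible bounds in $p$ are then equivalent to such bounds in $d$.

Divide the first $rp$ coordinates into $r$ blocks of size $p$. Draw an independent uniform unit vector $u_j$ in each block. Complete $u_1,\dots,u_r$ to an orthonormal basis $U$ that contains the last $\lceil d/2\rceil$ standard basis vectors.

The adversary chooses a uniform set $J$ of $\lfloor\epsilon n\rfloor$ indices. For each $i\in J$ and $j\le r$, it independently resamples block $j$ of point $i$ from $P_{u_j}$. Write $y_{ij}$ for block $j$ of the resulting $i$th point, and let $T=F(S)$. It suffices to prove the bound for this random $U$, since averaging then provides a fixed one.

**Small subsets are inaccurate.** Let $v_i$ be obtained by applying $\psi$ to the last $\lceil d/2\rceil$ coordinates of point $i$. These coordinates are independent standard Gaussians. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $\|v_i\|^2\ge cd$ and $|v_i\cdot v_{i'}|\le C\sqrt{d\log d}$ for all $i\ne i'$.

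Note that $p/\epsilon\le d^{3/8}$. If $|T|<p/\epsilon$, then (1) gives, for large $d$,
$$R_U(T)\ge\frac{cd}{|T|}-C\sqrt{d\log d}\ge\frac{c\,\epsilon d}{2p}\ge\epsilon^2d^{1-\eta}.$$

**Larger subsets retain the contamination.** Consider the event
$$|T|\ge p/\epsilon\quad\text{and}\quad|T\cap J|<\epsilon|T|/2 .$$
If all blocks were Gaussian, $J$ would be independent of $T$. Given $T$, the variable $|T\cap J|$ would be hypergeometric, with mean at least $3\epsilon|T|/4$ and variance at most $\epsilon|T|$. By Chebyshev's inequality, the event would have probability at most $16/p$.

The event can be checked efficiently from $S$ and $J$. Restoring the true distributions of the blocks one at a time changes its probability negligibly. Its actual probability is therefore $o(1)$.

**The retained contamination cannot be cancelled.** Define
$$\Delta_j=\frac1{|T|}\sum_{i\in T}\bigl(\psi(u_j\cdot y_{ij})-\mathbf 1_{i\in J}\tilde b(y_{ij})\bigr),$$
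so that $|\Delta_j|\le2\delta$.

For $j\ne\ell$, condition on $J$ and on all data and secrets outside block $j$. The summands of $\Delta_\ell$ are now constants. Hence $\mathbf 1_{i\in T}\Delta_\ell/(2\delta|T|)$ is computed from block $j$ by a polynomial-size circuit that runs $F$. Applying Lemma 5.5 and summing over $i$ shows that $\mathbb E[\Delta_j\Delta_\ell]$ is negligible. Consequently,
$$\mathbb E\Bigl(\frac1r\sum_j\Delta_j\Bigr)^2\le\frac{4\delta^2}r+\text{negligible}=O(p/d)=o(\epsilon^2/p^2). \tag{8}$$
The last step uses $p^3\le d^{3/8}$ and $\epsilon^2d\ge d^{1/2}$.

With probability $1-o(1)$, all the values $\|y_{ij}\|^2$ lie in $[p/2,2p]$. Combine this with Lemma 5.6, the preceding step and (8). Outside an event of probability $o(1)$, the inequality $|T|\ge p/\epsilon$ implies
$$\operatorname{avg}_Th_U\ge\frac cp\cdot\frac{|T\cap J|}{|T|}-\Bigl|\frac1r\sum_j\Delta_j\Bigr|\ge\frac{c\,\epsilon}{4p}.$$
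By (1), $R_U(T)\ge c\,\epsilon^2d/p^3\ge c\,\epsilon^2d^{1-3\eta/4}$. This exceeds $\epsilon^2d^{1-\eta}$ for large $d$. ∎

## 6 Conclusion

Huber learners that differ only in their coordinate axes already make prefiltering much harder. For Gaussian data, small contamination and $Cd\le n\le\mathrm{poly}(d)$, protecting all of them raises the optimal sampling term from $d/n$ to $d^2/n$. Under the continuous LWE assumption and for $\epsilon\ge d^{-1/4}$, efficient prefiltering also leaves an error close to the classical $\epsilon\sqrt d$.

Our lower bounds use a fixed positive threshold, so they do not cover the coordinatewise median. They also leave open the optimal rate for superpolynomial sample sizes. Finally, Theorem 4.4 shows that the statistical price requires exponentially many bases. It would be interesting to determine how few bases suffice for the computational price.

## A Proof of Lemma 5.6

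For a uniform unit vector $u\in\mathbb R^p$, the variable $u\cdot x$ has the even density
$$f(s)=\frac{c_p}{\|x\|}\Bigl(1-\frac{s^2}{\|x\|^2}\Bigr)_+^{(p-3)/2},\qquad c_p\sim\sqrt{p/(2\pi)} .$$
Let $p$ be large and $p/2\le\|x\|^2\le2p$. Then $f(\delta)\ge c$, and $f$ is three times continuously differentiable. Differentiating the formula gives
$$|f^{(j)}(s)|\le C(1+|s|)^3e^{-s^2/8}\qquad(0\le j\le3).$$

The function $Q=\psi f$ is odd, continuous and compactly supported. On $(0,\infty)$ its derivative has a single jump, with $Q'(\delta-)-Q'(\delta+)=f(\delta)$. Integrating by parts twice gives
$$\int_{\mathbb R}Q(s)\sin(\Gamma s)\,ds=\frac2{\Gamma^2}\Bigl(f(\delta)\sin(\Gamma\delta)-\int_0^\infty Q''(s)\sin(\Gamma s)\,ds\Bigr),$$
where $Q''$ is taken piecewise.

By the derivative bounds, the supremum and the total variation of $Q''$ are at most $C$. A third integration by parts shows that the last integral is $O(1/\Gamma)$. Since $\sin(\Gamma\delta)=1$ and $6\sqrt p\le\Gamma\le6\sqrt p+2\pi/\delta$, we conclude that
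$$\tilde b(x)=\frac{2e^{-1/2}}{\Gamma^2}\bigl(f(\delta)+O(1/\Gamma)\bigr)\ge\frac cp .\qquad∎$$
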